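# Equal-Weight W-MSR Needs $n^{\Theta(\log n)}$ Steps in the Worst Case on Preferential-Attachment Networks with $2f+1$ Links per New Node

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network grown by preferential attachment, with $2f+1$ links per new node, is robust enough for the W-MSR algorithm to reach consensus when each normal node has at most $f$ malicious neighbors. We determine how long this takes when links are bidirectional and nodes use equal weights. For every fixed $f\ge1$, with high probability over the $n$-node network, the worst-case time to halve the disagreement is $n^{\Theta(\log n)}$. The lower bound uses binary initial values and at most $n^{0.65}$ suitably placed malicious nodes, all of which broadcast one constant. If nodes instead ignore the links created by later arrivals, $O(\log n)$ steps suffice.

## I. Introduction

When a network is guaranteed to overcome its adversaries eventually, how long can they make it wait? The question matters most in large networks, where nodes do not know the topology and must defend themselves with local rules.

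Zhang and Sundaram [1] analyzed one such rule, the W-MSR algorithm, in which each node discards its most extreme inputs and averages the rest. They proved that it reaches consensus on every $(2f+1)$-robust graph if each normal node has at most $f$ malicious neighbors. They also proved that a graph stays $(2f+1)$-robust when a node is added with $2f+1$ links. Consequently, the scale-free networks produced by preferential attachment [2] are resilient to locally bounded adversaries.

We ask how fast this resilience acts. These networks have short paths and are usually regarded as very favorable for consensus. Nevertheless, we show that with $2f+1$ bidirectional links per new node and equal weights, the worst-case convergence time of W-MSR is $n^{\Theta(\log n)}$. It exceeds every polynomial on a typical realization of the network.

The delay comes from two disjoint sets of nodes. The first consists of the descendants of a single node, and it holds a high value with the help of the adversary. The second is the bulk of the network, and it holds a low value by filtering out its own hubs. Each set is protected by $\Theta(\log n)$ layers, and each layer reduces outside influence by a power of $n$.

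## II. System Model

Fix integers $f\ge1$ and $m\ge 2f+1$, and write $[s]=\{1,\dots,\lfloor s\rfloor\}$.

**Definition 1 (Preferential attachment).** Begin with the complete graph on the *seed* $[2m-1]$. Each node $v=2m,2m+1,\dots$ makes $m$ successive *draws*. A draw picks a node of $[v-1]$ that $v$ has not yet picked, with probability proportional to its degree, and joins it to $v$ by an undirected edge. The graph at *stage* $s$, when node $s$ has finished, is $G_s$.

The nodes picked by $v$ are its *parents*, and $v$ is their *child*. A *chain* is a sequence of nodes in which each is a parent of the next. The set $D(u)$ of *descendants* of $u$ consists of the ends of all chains starting at $u$, including $u$ itself. We write $\deg_s(u)$ for degree in $G_s$, and $\operatorname{vol}_s(A)$ for the total degree of a set $A$ in $G_s$.

The algorithm runs synchronously on $G_n$, and node $v$ holds a real value $x_v[t]$ at time-step $t$. A proper subset $M$ of the nodes is *malicious* and broadcasts arbitrary values. The other nodes are *normal*.

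**Definition 2.** The set $M$ is *$f$-local* if each normal node has at most $f$ neighbors in $M$.

A graph is $r$-robust if, of any two disjoint nonempty node sets, one contains a node with at least $r$ neighbors outside that set. The seed is $m$-robust, so $G_n$ is $m$-robust by [1].

Throughout, $c$ denotes a positive constant that depends only on $m$ and $f$ and may change between occurrences. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. We assume that $n$ is large.

## III. Convergence Time with Locally Bounded Adversaries

### A. Previous Results on the Speed of Resilient Consensus

On complete graphs, trimmed averaging contracts the disagreement geometrically [3]. On general graphs, the arguments of [1], [4], [5] guarantee progress of order $\alpha^{n}$ in $n$ steps, where $\alpha$ is the smallest weight. The resulting time bounds are at least exponential in $n$. Our upper bound is the propagation argument of Vaidya, Tseng and Liang [5], applied to a graph of logarithmic depth. Slow convergence is known for equal-weight averaging on specially designed time-varying graphs [6]. Here the graph is fixed and random, and the switching is produced by the filter itself.

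The robustness of preferential-attachment graphs was studied further in [7]. The multigraph version of the model has constant conductance [8], so its lazy random walk mixes in $O(\log n)$ steps. Threshold contagion started from the oldest nodes also finishes in $O(\log n)$ rounds [9], and [10] treats random initial sets. We know of no earlier superpolynomial lower bound for resilient consensus on these networks.

### B. Description of the Algorithm

At each time-step, a normal node $v$ looks at the received values that exceed $x_v[t]$. It discards the $f$ largest of them, or all of them if there are fewer than $f$. It treats the values below $x_v[t]$ symmetrically. The remaining values, together with $x_v[t]$, are its *retained* values. We study the equal-weight version, in which $x_v[t+1]$ is their arithmetic mean.

The following facts and their mirror images are immediate.

- **(F1)** If $x_v[t]\le\beta$ and at most $f$ neighbors send values above $\beta$, then all retained values are at most $\beta$.
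- **(F2)** If $x_v[t]\ge\beta$, or at least $f+1$ neighbors send values that are at least $\beta$, then some retained value is at least $\beta$.

When $M$ is $f$-local, (F1) shows that retained values lie in the range of the current normal values. Hence the difference $\Phi[t]$ between the largest and smallest normal values never increases.

**Definition 3 (Halving time).** $T(G)$ is the least $t$ such that $\Phi[t]\le\Phi[0]/2$ for all initial values, all $f$-local sets and all malicious behaviors.

### C. Analysis of the Algorithm

The next lemma is proved in the Appendix, and $\ell$ keeps this meaning throughout.

**Lemma 1.** *There is an integer $\ell=O(\log n)$ such that w.h.p. every chain in $G_n$ has at most $\ell$ nodes.*

The *depth* of a node is the number of edges in a longest chain ending at it. Seed nodes have depth zero.

**Proposition 1.** *W.h.p., $T(G_n)\le 2\ell n^{\ell}=n^{O(\log n)}$.*

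*Proof.* A normal node outside the seed has at least $f+1$ normal parents. The seed therefore contains a normal node, and so it contains at most $f$ malicious nodes and at least $3f+1$ normal ones.

Scale the normal values to have range $[0,1]$. After reflecting if necessary, at least $f+1$ normal seed nodes have value at least $1/2$. Every weight is at least $\alpha=1/n$, so by (F2) all normal seed nodes have value at least $\alpha/2$ one step later. By induction and (F2), all normal nodes of depth at most $k$ have value at least $\alpha^{k+1}/2$ after $k+1$ steps. Thus every $\ell$ steps multiply $\Phi$ by at most $1-\alpha^\ell/2$. ∎

The same argument gives much more if the links are used in one direction only.

**Proposition 2.** *Suppose that seed nodes listen only to seed nodes, and all other nodes listen only to their parents. Then w.h.p. the halving time is $O(\log n)$.*

*Proof.* Every weight is now at least $\alpha=1/(2m)$. As above, the range of the normal seed values shrinks by the factor $q=1-\alpha/2$ at each step. Let $x^*$ be their limit. We claim that a normal node of depth $k$ satisfies
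$$|x_v[t]-x^*|\le 2^kq^t\Phi[0].$$
This holds when $k=0$ or $t=0$. For the induction step, put $\beta=2^{k-1}q^t\Phi[0]$. All retained values are at most $x^*+2\beta$ by (F1), and one is at most $x^*+\beta$ by the mirror image of (F2). Hence $x_v[t+1]\le x^*+2q\beta$. The lower estimate is symmetric. It follows that $\Phi[t]\le2^\ell q^t\Phi[0]$. ∎

Both propositions remain valid if malicious nodes may send different values to different neighbors.

## IV. Sets That Resist Influence

**From now on, $m=2f+1$.** This section gives two deterministic conditions under which values move very slowly.

Suppose that a node has $f$ malicious parents that send large values. It discards those values from above, and it can discard the values of $f$ more parents from below. In effect, it is tied only to one parent and to its children. The first lemma applies this observation to nested sets of descendants.

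**Lemma 2.** *Suppose that all chains have at most $\ell$ nodes. Let $v_0,\dots,v_J$ be a chain outside the seed, with $J\ge2$, and put $S_j=D(v_j)$. Let $M$ be $f$-local, let $\Lambda\ge4\ell$, and assume the following.*

1. *$M$ is disjoint from $S_0$, and each node of $S_0\setminus\{v_0\}$ has exactly $f$ neighbors in $M$.*
2. *For $1\le j<J$, at least $\Lambda$ children of $v_j$ have a descendant in $S_{j+1}$.*

*Let the malicious nodes always broadcast $2$. Let the normal initial values lie in $[0,1]$ and equal $1$ on $S_0$. Then, with $\theta=2\ell/\Lambda$,*
$$x_{v_J}[t]\ge1-(t+1)\theta^{J-1}\qquad\text{for all }t.$$

*Proof.* We construct a function $y$ on $S_0$ that controls $1-x$. Set $y=1$ on $S_0\setminus S_1$ and $y=\theta^J$ on $S_J$.

Now let $1\le j<J$. Call a node *$j$-useful* if it has a descendant in $S_{j+1}$. For $v\in S_j\setminus S_{j+1}$, let $h(v)$ be the largest number of $j$-useful nodes, other than $v_j$, on a chain from $v_j$ to $v$. Define
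$$y(v)=\theta^j\Big(1-\frac{h(v)}{2\ell}\Big).$$
Since $h(v)\le\ell-1$ and $\theta\le1/2$, we have $y(v)-\theta^j/(2\ell)\ge\theta^{j+1}$. Consequently $y$ never increases from a parent to a child. Moreover, it drops by at least $\theta^j/(2\ell)$ from a node of $S_j\setminus S_{j+1}$ to a $j$-useful child.

Put $\varepsilon=\theta^{J-1}$. We claim that each $v\in S_1$ has a parent $p\in S_0$ with
$$y(p)-y(v)+\sum_{w\text{ child of }v}\big(y(w)-y(v)\big)\le\varepsilon.\tag{1}$$
All terms of the sum are nonpositive. There are four cases.

- If $v\in S_J\setminus\{v_J\}$, take any parent in $S_J$.
- If $v=v_J$, take $p=v_{J-1}$, for which $y(p)=\varepsilon$.
- If $v=v_j$ with $1\le j<J$, take $p=v_{j-1}$, for which $y(p)=\theta^{j-1}$. The $j$-useful children contribute at most $-\Lambda\theta^j/(2\ell)=-\theta^{j-1}$.
- If $v$ is any other node of $S_j\setminus S_{j+1}$, take its predecessor on a chain attaining $h(v)$. If $v$ is not $j$-useful, then $y(p)=y(v)$. Otherwise $y(p)-y(v)=\theta^j/(2\ell)$, and a $j$-useful child of $v$ cancels this term.

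We now show by induction that $1-x_v[t]\le y(v)+t\varepsilon$ on $S_0$. This is clear at $t=0$, and it always holds on $S_0\setminus S_1$.

A node $v\in S_1$ discards exactly its $f$ malicious inputs from above. If fewer than $f$ inputs are below $x_v[t]$, it discards them all and its value does not decrease. Otherwise it discards the $f$ smallest normal inputs. Its normal neighbors are its children, $p$, and $f$ other parents. Hence $x_v[t+1]$ is at least the mean of the values of $v$, $p$ and the children of $v$. By (1) and the induction hypothesis,
$$1-x_v[t+1]\le y(v)+(t+1)\varepsilon.$$
Since $y(v_J)\le\varepsilon$, the lemma follows. ∎

The second condition needs no help from the adversary. Given sets $B_0\subseteq\dots\subseteq B_{J-1}$, the *level* of a node is the least $j$ for which it lies in $B_j$, or $J$ if there is no such $j$.

**Definition 4 (Layering).** For $0<\kappa<1$, these sets form a *$\kappa$-layering* if every node $v$ of level $j\ge1$ satisfies one of the following.

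- **(a)** At most one neighbor of $v$ has level below $j$.
- **(b)** At most one neighbor of $v$ has level below $j-1$, and $v$ has at most $\kappa(\deg_n(v)-2f)-1$ neighbors in $B_{J-1}$.

**Lemma 3.** *Consider a $\kappa$-layering and an $f$-local set $M\subseteq B_0$. Let the normal initial values lie in $[0,1]$ and vanish outside $B_0$. Then every normal node $v$ of level $j$ satisfies*
$$x_v[t]\le\kappa^j+t\kappa^J\qquad\text{for all }t.$$

*Proof.* We use induction on $t$. The cases $t=0$ and $j=0$ are clear. In case (a), all retained values are at most $\kappa^j+t\kappa^J$ by (F1).

In case (b), all retained values are at most $\kappa^{j-1}+t\kappa^J$. For $j\ge2$ this follows from (F1), and for $j=1$ it holds because retained values are at most $1$. At least $\deg_n(v)-2f$ values are retained. So the fraction that comes from $B_{J-1}$, counting the value of $v$ itself, is at most $\kappa$. The others are at most $(t+1)\kappa^J$. The mean is therefore at most $\kappa^j+(t+1)\kappa^J$. ∎

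## V. Constructing the Attack

Preferential attachment produces both structures. The next two lemmas are proved in the Appendix.

**Lemma 4.** *W.h.p., $G_n$ has a chain $v_0,\dots,v_J$ outside the seed and an $f$-local set $M$ that satisfy conditions 1 and 2 of Lemma 2, with*
$$J\ge c\ln n,\qquad \Lambda\ge n^c,\qquad |D(v_0)\cup M|\le n^{0.64}\ln n.$$

**Lemma 5.** *W.h.p., for every set $U$ of at most $n^{0.64}\ln n$ nodes, $G_n$ has an $n^{-0.05}$-layering with*
$$U\subseteq B_0,\qquad J\ge c\ln n,\qquad |B_{J-1}|\le n^{0.68}.$$

Together they give the main result.

**Theorem 1.** *Fix $f\ge1$ and let $m=2f+1$. W.h.p. there are an $f$-local set of at most $n^{0.65}$ nodes of $G_n$ and initial values in $\{0,1\}$ with the following property. If the malicious nodes always broadcast $2$, then equal-weight W-MSR has $\Phi[0]=1$ and*
$$\Phi[t]\ge1-(t+1)\,n^{-c\ln n}\qquad\text{for all }t.$$
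*In particular, $T(G_n)=n^{\Theta(\log n)}$ w.h.p.*

*Proof.* Take the chain and the set $M$ from Lemma 4. Give the value $1$ to $D(v_0)$ and $0$ to all other normal nodes. Since $\ell=O(\log n)$, we have $2\ell/\Lambda\le n^{-c}$. By Lemma 2, the last node of the chain has value at least $1-(t+1)n^{-c\ln n}$ at time $t$.

Apply Lemma 5 with $U=D(v_0)\cup M$. Some node lies outside all sets of the layering, and it is normal. By Lemma 3, its value is at most $(t+1)n^{-c\ln n}$. This proves the bound on $\Phi[t]$ after adjusting $c$. Proposition 1 gives the matching upper bound on $T(G_n)$. ∎

## VI. Conclusion and Discussion

Preferential attachment with $2f+1$ links per new node guarantees resilient consensus, but equal-weight W-MSR can need $n^{\Theta(\log n)}$ steps to make noticeable progress. Robustness does not detect this delay. The directed network of Proposition 2 is also $(2f+1)$-robust, uses fewer inputs, and converges in logarithmic time. A designer who knows the order of arrival can therefore avoid the problem.

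The lower bound is asymptotic, and its constants have not been optimized. The malicious set and the initial values are chosen with knowledge of the graph. The proof of Lemma 2 uses both equal weights and the equality $m=2f+1$. We leave open the convergence time for $m\ge2f+2$, and in particular whether one extra link per node makes it logarithmic.

## Appendix

### A. Estimates for the Growth Process

This subsection holds for every fixed $m\ge3$. Lemma 6 adapts the subgraph estimates of Bollobás and Riordan [11] and the rising-factorial martingales of Móri [12] to draws without repetition. Write $a^{(r)}=a(a+1)\cdots(a+r-1)$.

The *pool* of a draw is the total degree of the nodes available to it. The *mass* of a fixed set is the current total degree of its members, where a member that has not finished its own draws counts as $m$. The mass rises by one exactly when a draw picks a member. This has probability at most the mass divided by the pool.

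Given positive numbers $\delta_v$, let $\mathcal P$ be the event that each draw of each node $v\le n$ has pool at least $\delta_v$. Put
$$\gamma(s,v)=\prod_{s<w\le v,\ w\ge2m}(1+1/\delta_w)^m.$$

**Lemma 6.** *Let $A_1,A_2,\dots$ be fixed disjoint sets. Let $\mathcal W$ be the event that each $A_i$ has mass at most $a_i$ at stage $s_i$.*

*(i) Assign $r_i$ specified draws, made after stage $s_i$, to each $A_i$, with no draw assigned twice. The probability that $\mathcal P\cap\mathcal W$ holds and every assigned draw picks a member of its set is at most*
$$\prod_i\Big(a_i^{(r_i)}\prod_{\text{draws assigned to }A_i}\frac{\gamma(s_i,v)}{\delta_v}\Big),$$
*where $v$ is the node making the draw.*

*(ii) If $\nu$ is the mass of $A_1$ at stage $v\ge s_1$, then*
$$\mathbb E\big[\nu^{(r)}\mathbf 1_{\mathcal P\cap\mathcal W}\big]\le a_1^{(r)}\gamma(s_1,v)^r.$$

*Proof.* Follow the product $\Psi=\prod_i\nu_i^{(e_i)}$ over the sets whose stage $s_i$ has been reached. Here $\nu_i$ is the current mass of $A_i$, and $e_i$ is the number of its assigned draws still to come. Set $\Psi=0$ as soon as a required event fails.

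Reaching stage $s_i$ multiplies $\Psi$ by at most $a_i^{(r_i)}$. Since $(\nu+1)^{(e)}=(1+e/\nu)\nu^{(e)}$, an unassigned draw by $w$ multiplies $\Psi$ in conditional expectation by at most
$$1+\sum_i e_i/\delta_w\le(1+1/\delta_w)^{\sum_ie_i}.$$
Since $\nu(\nu+1)^{(e-1)}=\nu^{(e)}$, an assigned draw by $v$ multiplies it in conditional expectation by at most $1/\delta_v$. At the end, $\Psi$ is the indicator of the event in (i). For (ii), use one set and keep its exponent equal to $r$. ∎

The total degree of $G_{v-1}$ is $2mv-6m+2$, so every draw by $v$ has pool at least $(m+1)v-4m$. With this choice of $\delta_v$, we have $\gamma(1,v)\le cv^{m/(m+1)}$. Put $\eta=1/(m+2)$. Part (ii) with a large fixed $r$ gives
$$\Pr[\deg_v(u)>v^{1-\eta}]\le cv^{-3}.$$
So w.h.p. the maximum degree of $G_v$ is at most $v^{1-\eta}$ whenever $\ln n-1\le v\le n$.

From now on, take $\delta_v=2mv-7mv^{1-\eta}$ for $v>\ln n$, and keep the earlier choice for smaller $v$. Then $\mathcal P$ holds w.h.p., and
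$$\delta_v\ge v,\qquad \gamma(s,v)\le c\sqrt{v/s}\quad\text{for }s\ge\ln n.\tag{2}$$
For smaller $s$, the bound on $\gamma$ holds with an extra factor $\ln n$. Part (ii) with $r=\lceil\ln n\rceil$ and a union bound now show that w.h.p.
$$\deg_v(u)\le(\ln n)^3\sqrt{v/u}\qquad\text{for all }u\le v\le n.\tag{3}$$

*Proof of Lemma 1.* Let $\ln n\le u_1<\dots<u_k\le n$. By Lemma 6(i), the probability that $\mathcal P$ holds and these nodes form a chain is at most
$$\prod_{i<k}\frac{c}{\sqrt{u_iu_{i+1}}}\le\frac{nc^k}{u_1\cdots u_k}.$$
The sum over all choices is at most $n(c\ln n)^k/k!$. This tends to zero when $k$ is a large multiple of $\ln n$. Nodes below $\ln n$ lengthen a chain by at most $\ln n$. ∎

We also need lower bounds on growth. Here the process may be continued beyond stage $n$.

**Lemma 7.** *Let $u\le s\le v$, $s\ge2m$ and $1\le z\le s$. Conditionally on $G_s$,*
$$\Pr[\deg_v(u)<z]\le c\sqrt z\,(s/v)^{1/4},\qquad \Pr[\operatorname{vol}_v(D(u))<z]\le c\sqrt z\,(s/v)^{(m+1)/4}.$$

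*Proof.* Let $V_w\ge m$ be the quantity in question at stage $w$. Put $a=1$ in the first case and $a=m+1$ in the second. If $V_w=V<z$, then node $w+1$ raises it by at least $a$ with probability at least
$$1-\Big(1-\frac V{2mw}\Big)^m\ge\frac V{2w}\Big(1-\frac z{2w}\Big).$$
The function $\psi(V)=\Gamma(V/a-\tfrac12)/\Gamma(V/a)$ is decreasing and has order $V^{-1/2}$ for $V\ge m$. It satisfies $\psi(V+a)=(1-\frac a{2V})\psi(V)$. So each stage multiplies the expectation of $\psi(V_w)\mathbf 1_{\{V_w<z\}}$ by at most $1-\frac a{4w}(1-\frac z{2w})$. As $z\le s$, the product of these factors over $s\le w<v$ is at most $c(s/v)^{a/4}$. Markov's inequality completes the proof. ∎

### B. Proof of Lemma 4

Put $\lambda=f+1=(m+1)/2$ and
$$v_0=\lceil n^{1-0.64/\lambda}\rceil,\quad s_1=\lceil n^{1-0.62/\lambda}\rceil,\quad s_2=\lceil n^{1-0.60/\lambda}\rceil,\quad\Lambda=\lceil n^{0.005/\lambda}\rceil.$$
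Let $S=D(v_0)$.

*Step 1: the size of $S$.* On $\mathcal P$, each draw by $w>v_0$ picks a member of $S$ with probability at most $\operatorname{vol}_{w-1}(S)/\delta_w$. Each such pick accounts for an increase of at most $m+1$ in the volume. Thus $\operatorname{vol}_w(S)$, divided by
$$\prod_{v_0<v\le w}\big(1+m(m+1)/\delta_v\big)\le c(w/v_0)^\lambda$$
and set to zero once $\mathcal P$ fails, is a nonnegative supermartingale. By the maximal inequality, w.h.p.
$$\operatorname{vol}_w(S)\le(w/v_0)^\lambda\ln n\qquad\text{for }v_0\le w\le n.\tag{4}$$
In particular, $\operatorname{vol}_n(S)\le n^{0.64}\ln n$.

*Step 2: the chain.* Let $v_{j+1}$ be the first child of $v_j$. Lemma 7 with $z=m+1$ gives
$$\Pr[v_{j+1}>xv_j\mid G_{v_j}]\le cx^{-1/4}\qquad(x\ge1).$$
Hence $\mathbb E[(v_J/v_0)^{1/8}]\le c^J$. Taking $J$ to be the integer part of a small multiple of $\ln n$, we get $v_J\le s_1$ w.h.p.

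Condition on $G_{s_1}$. By Lemma 7, the probability that some $v_j$ has fewer than $\Lambda$ children at stage $s_2$ is at most $cJn^{-0.0025/\lambda}=o(1)$.

Next condition on $G_{s_2}$, and consider $v_J$ and the first $\Lambda$ children of each $v_j$. By Lemma 7, the descendant set of any one of these nodes has volume at least $n^{0.55}$ at stage $\lfloor n/2\rfloor$, except with probability $cn^{-0.025}$. There are at most $n^{0.003}$ such nodes, so w.h.p. this holds for all of them.

While two of these descendant sets are disjoint, each later node picks a parent in both with probability at least $(n^{0.55}/(2mn))^2$. They are still disjoint at stage $n$ with probability at most $\exp(-cn^{0.1})$. Thus w.h.p. every selected child has a descendant in $D(v_J)$, which gives condition 2.

*Step 3: short paths.* Put $\rho=n^{-0.36}\ln n$. Until $\mathcal P$, (3) or (4) fails, a draw by $v$ picks a specified node $u$ with conditional probability at most $(\ln n)^3/\sqrt{uv}$. It picks a member of $S$ with conditional probability at most $\rho$. These bounds multiply over distinct draws, and the first also covers seed edges, for which it exceeds one. In this step, $\lesssim$ hides a fixed power of $\ln n$.

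First, w.h.p. no cycle of length at most $8$ meets $S$. Each node $u$ of a cycle contributes a factor $1/u$, so the bounds for all such cycles sum to $\lesssim1$. For cycles through $v_0$ the sum is $\lesssim1/v_0$. On any other cycle meeting $S$, the oldest member of $S$ has a parent in $S$ that is off the cycle. This requires one more draw, so the sum is $\lesssim\rho$.

An *excursion* from $v\in S$ is a path of length at most $4$ to another node of $S$, whose first edge leads to a parent of $v$ and whose inner nodes lie outside $S$. We claim that w.h.p. no $v\in S\setminus\{v_0\}$ has three excursions with different first edges.

Such a node has a parent in $S$, so one of the three may be taken to have length one. Since there are no short cycles, the three paths share only $v$. An excursion of length one contributes $\lesssim\rho$. A longer one ends at some $v'\in S$, and summing over its inner nodes gives $\lesssim1/\sqrt{vv'}$. Unless $v'=v_0$, a further draw of $v'$ must pick a member of $S$. Summing over $v'$ therefore gives
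$$\lesssim\frac{\rho\sqrt n+v_0^{-1/2}}{\sqrt v}\lesssim\rho\sqrt{n/v}.$$
All the draws involved are distinct. The total over all configurations is $\lesssim\sum_v\rho^3n/v\lesssim n^{-0.08}$, which proves the claim.

*Step 4: the malicious set.* Each $v\in S\setminus\{v_0\}$ now has at least $m-2\ge f$ parents through which no excursion from $v$ starts. Choose $f$ of them for each $v$, and let $M$ be the set of all chosen nodes.

A node chosen for $v$ lies outside $S$ and has no neighbor in $S$ other than $v$. This gives condition 1, and it shows that $v_0$ has no neighbor in $M$.

Suppose that $w\notin S$ has two neighbors $u,u'\in M$, chosen for $v$ and $v'$. Then $v,u,w,u',v'$ is an excursion if $v\ne v'$, and a $4$-cycle meeting $S$ if $v=v'$. Both are impossible, so $M$ is $f$-local. Finally, $|S\cup M|\le(f+1)|S|\le\operatorname{vol}_n(S)$. ∎

### C. Proof of Lemma 5

Let $\operatorname{cl}_s(A)$ be the set obtained from $A$ by repeatedly adding any node $v>s$ that has at least two neighbors in the current set. If $A\subseteq[s]$ and $s'\ge s$, then following the order of addition shows that
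$$B=\operatorname{cl}_s(A\cup Z)\quad\Longrightarrow\quad B=\operatorname{cl}_{s'}\big((B\cap[s'])\cup Z\big).\tag{5}$$

**Lemma 8.** *There is a constant $C_0$ such that the following holds w.h.p. Let $b\ge n^{0.66}$ and $s\le n$ be integers with $C=s/b\ge C_0$. For all $A\subseteq[s]$ with $|A|\le b$ and all $Z$ with $|Z|\le n^{0.65}$,*
$$\big|\operatorname{cl}_s(A\cup Z)\cap[C^2s]\big|\le b\ln^5C.$$

*Proof.* We work on $\mathcal P$. Move $Z\cap[s]$ into $A$, so that $|A|\le2b$ and all nodes of $Z$ exceed $s$. There are at most $C^{3b}$ choices of $A$.

The mass of $A$ at stage $b$ is at most $4mb$. Apply Lemma 6(ii) with $r=\lceil4b\ln C\rceil$. For a suitable constant $c_1\ge1$, it gives
$$\operatorname{vol}_s(A)\le a:=c_1\sqrt{bs}\,\ln C\tag{6}$$
except with probability $e^{-r}$. So w.h.p. (6) holds for all $b$, $s$ and $A$.

Put $k=\lceil b\ln^4C\rceil$. If the conclusion fails, the closure adds at least $k$ nodes of $[C^2s]$. For each added node, mark two edges to nodes that were already present, and call those two nodes its *supports*. No edge is marked twice. For an added node $v$, let $X(v)$ be the smallest set that contains $v$ and every added support of each of its members.

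If some $X(v)$ has more than $k$ nodes, take the first such $v$ in order of addition and put $X=X(v)$. Otherwise, form $X$ by taking unions of sets $X(v)$ with $v\le C^2s$ until it has at least $k$ nodes. In both cases, $q=|X|$ satisfies $k\le q\le2k+1$, and the $2q$ edges marked for $X$ have these properties:

- Each was created by a draw of a node in $X\cup Z$ that picked a node in $X\cup Z\cup A$.
- Every node of $X$ meets at least two of them.
- With at most one exception, every node of $X$ above $C^2s$ meets at least three, because it is also a support.

Fix $A$, $Z$ and $X$. We apply Lemma 6(i) to the set $A$, with stage $s$ and bound $a$, and to each singleton $\{u\}\subseteq X\cup Z$, with stage $u$ and bound $m$. By (2), a draw by $v$ assigned to $\{u\}$ contributes at most $(c/s)\sqrt{s/u}\sqrt{s/v}$. A draw assigned to $A$ contributes at most $(c/s)\sqrt{s/v}$. By the three properties, the product of these factors is at most
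$$n\Big(\frac cs\Big)^{2q}\prod_{v\in X}g(v),\qquad g(v)=\begin{cases}s/v,&s<v\le C^2s,\\ (s/v)^{3/2},&v>C^2s,\end{cases}$$
where the factor $n$ covers the exception.

Since $|Z|\le q$, the $2q$ draws can be selected in at most $4^{mq}$ ways. By the multinomial identity for rising factorials, the sum of $\prod_ia_i^{(r_i)}$ over all assignments of the selected draws is
$$\big(a+m(q+|Z|)\big)^{(2q)}\le(2a)^{2q},$$
provided that $C_0$ is large. Also $\sum_{v>s}g(v)\le4s\ln C$, so the sum of $\prod_{v\in X}g(v)$ over all $X$ of size $q$ is at most $(4es\ln C/q)^q$.

For fixed $A$, $Z$ and $q$, the probability that (6) holds and such a configuration exists is therefore at most
$$n\Big(\frac{ca^2\ln C}{sq}\Big)^q\le n\Big(\frac c{\ln C}\Big)^q\le ne^{-2k},$$
again for large $C_0$. There are at most $C^{3b}(n+1)^{n^{0.65}}\le e^k$ pairs $(A,Z)$ and at most $n^3$ triples $(b,s,q)$. Since $k\ge n^{0.66}$, the union bound tends to zero. ∎

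We can now build the layering. Fix a large integer constant $Q\ge2C_0$ and put $\tau_j=\lceil n^{0.66}\rceil Q^j$. Let $J$ be the largest index with $\tau_J\le n^{0.67}$, so that $J\ge c\ln n$. For a set $Z$ of at most $n^{0.65}$ nodes, define
$$B_0=\operatorname{cl}_{\tau_1}(Z\cup[\tau_0]),\qquad B_j=\operatorname{cl}_{\tau_{j+1}}(B_{j-1}\cup[\tau_j])\quad(1\le j<J).$$

*The sets are small.* We claim that $B_j=\operatorname{cl}_{\tau_{j+1}}(A_j\cup Z)$ for some $A_j\subseteq[\tau_{j+1}]$ with $|A_j|\le2\tau_j$. This holds with $A_0=[\tau_0]$. Given $A_j$, Lemma 8 with $b=2\tau_j$ and $C=Q/2$ yields
$$|B_j\cap[\tau_{j+2}]|\le2\tau_j\ln^5(Q/2)\le\tau_{j+1}.$$
By (5), we may take $A_{j+1}=[\tau_{j+1}]\cup(B_j\cap[\tau_{j+2}])$.

To bound all of $B_{J-1}$, start from $(b,s)=(2\tau_{J-1},\tau_J)$. Lemma 8 and (5) allow us to replace $(b,s)$ by $(\lfloor b\ln^5C\rfloor,\lfloor C^2s\rfloor)$. Each replacement at least squares $C$ and multiplies $b$ by at most $\ln^5n$. After $O(\log\log n)$ replacements we have $s\ge n$. Hence
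$$|B_{J-1}|\le n^{0.67+o(1)}\le n^{0.68}.$$

*Choosing $Z$.* By Lemma 7, a node of $[n^{0.67}]$ has degree below $n^{0.1}$ in $G_n$ with probability at most $cn^{-0.0325}$. So w.h.p. there are at most $n^{0.64}$ such nodes. Let $Z_0$ consist of these nodes and $U$.

Put $R=n^{0.04}$, and let $Y(Z)$ be the set of nodes with at least $R$ neighbors in $B_{J-1}$. Any set of $k$ nodes spans at most $mk$ edges, so
$$R|Y(Z)|\le2m\big(|Y(Z)|+|B_{J-1}|\big),$$
and therefore $|Y(Z)|\le4mn^{0.64}$. The map $Z\mapsto Z_0\cup Y(Z)$ is monotone and preserves the bound $|Z|\le n^{0.65}$. Iterating it from $Z_0$ leads to a fixed point, which we take as $Z$. Then $U\subseteq Z\subseteq B_0$.

*Checking Definition 4.* Let $v$ have level $j\ge1$. If $v>\tau_j$, then it has at most one neighbor in $B_{j-1}$, since otherwise the closure would have added it. This is case (a).

Otherwise $\tau_{j-1}<v\le\tau_j\le n^{0.67}$. If $j\ge2$, then $v$ has at most one neighbor in $B_{j-2}$ for the same reason. Since $v\notin Z$, its degree is at least $n^{0.1}$ and it has fewer than $R$ neighbors in $B_{J-1}$. As $R+1\le n^{-0.05}(n^{0.1}-2f)$, this is case (b). ∎
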